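\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Randomized Lopsided HSS Preconditioner and the Real-Solve Complexity of a Class of Complex Symmetric Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

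\begin{abstract}
In this study, we ask how many real linear systems must be solved in order to solve a complex symmetric system $(W+\iu T)x=b$ of order $n$, where $W$ is positive definite and $T$ has at most $\nu$ negative eigenvalues. Arithmetic is exact, the real systems may be indefinite, and residuals are measured in the $W^{-1}$-norm. We draw the parameter of the lopsided HSS preconditioner of Zhang and Wang from a fixed probability distribution. The residuals of the preconditioned minimal residual method satisfy an exact averaging identity in which the positions of the eigenvalues do not appear. With probability at least $1/2$, the method reaches a relative residual $\varepsilon\le1/2$ with one indefinite real factorization and $O(L+\sqrt{\nu L})$ steps, where $L=\ln(1/\varepsilon)$. No spectral gap is needed. Furthermore, we find the exact worst-case residual of rational Krylov methods with $k$ optimally chosen real parameters, and show that a single random parameter achieves it in geometric mean. Finally, we consider all algorithms that access $T$ only through real systems $(X+YT)y=f$ of order $n$, with $X$, $Y$, $f$ chosen adaptively. The optimal number of such solves is of order $\min\{n,L+\sqrt{\nu L}\}$ with randomization and of order $\min\{n,L+\nu\}$ without it.
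\end{abstract}

\section{Introduction}

The subject of this paper is the linear system
\begin{equation}\label{equ:system}
Ax=b,\qquad A=W+\iu T,\qquad 0\ne b\in\C^n,
\end{equation}
in which $W\in\R^{n\times n}$ is symmetric positive definite and $T\in\R^{n\times n}$ is symmetric with at most $\nu$ negative eigenvalues. Nothing else is assumed about $T$, which may be singular. Such systems describe damped time-harmonic waves and vibrations. There $\nu$ counts the modes below the driving frequency, and it stays bounded when the mesh is refined.

Many methods reduce (\ref{equ:system}) to a sequence of real systems of order $n$. They include the C-to-R method \cite{AK}, and the MHSS and PMHSS methods \cite{MHSS,PMHSS}, which grew out of the HSS iteration \cite{HSS}. For $\nu=0$, the C-to-R and PMHSS methods have convergence factors bounded by an absolute constant less than one. The indefinite case is harder. Axelsson, Pourbagher and Salkuyeh \cite{APS} obtain unconditional convergence when the indefinite part is given as a difference of definite matrices, with a rate bound that depends on their sizes. The block preconditioner of \cite{MS} is also analyzed through extreme eigenvalues. Zhang and Wang \cite{ZW} admit indefinite real subsystems and introduce the lopsided HSS (LHSS) iteration and its preconditioned form (PLHSS), which has an auxiliary matrix $V$. For $V=W$ their optimal factor is $(1+\xi^{-2})^{-1/2}$, where $\xi$ is the spectral radius of $T^{-1}W$. For $V=T$ they need all eigenvalues of $T^{-1}W$ to exceed $-1$. Even for $\nu=1$, the factor can be arbitrarily close to one and the condition can fail. This leaves open what indefiniteness really costs, and how the parameter should be chosen when the spectrum is unknown.

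This study answers both questions. Throughout, the goal is
\begin{equation}\label{equ:goal}
\|b-Ax\|_{W^{-1}}\le\varepsilon\|b\|_{W^{-1}},\qquad 0<\varepsilon\le\tfrac12,\qquad L:=\ln(1/\varepsilon),
\end{equation}
where $\|r\|_{W^{-1}}^2=r^*W^{-1}r$, and arithmetic is exact. We use the PLHSS preconditioner $\iu(T+W/\alpha)$ of \cite{ZW} with $\alpha=\cot\theta$ and a random angle $\theta$. Let $\rho_k(\theta)$ be the relative residual after $k$ minimal residual steps, and let $d\le n$ be the dimension of the Krylov space generated by $TW^{-1}$ and $b$. Our starting point is the identity
\[
\frac1\pi\int_0^\pi\frac{\rho_k^2+\rho_{k+1}^2}{\rho_k^2-\rho_{k+1}^2}\,d\theta=\frac{2d-1}{2k+1},\qquad 0\le k<d,
\]
which holds for every system (\ref{equ:system}). The main results are as follows.
\begin{itemize}
\item If $\theta$ is uniform on $(0,\pi/2)$, then $O(L+\sqrt{\nu L})$ steps give (\ref{equ:goal}) with probability at least $1/2$ (Theorem \ref{thm:random}).
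\item For rational Krylov methods with $k<n$ real parameters, tuned with full knowledge of the system, the worst-case squared relative residual is exactly $\binom{n-1}{k}/\binom{n+k-1}{k}$ (Theorem \ref{thm:minimax}).
\item For algorithms that access $T$ only through real systems $(X+YT)y=f$ of order $n$, the optimal number of solves is of order $\min\{n,L+\sqrt{\nu L}\}$. For deterministic algorithms it is of order $\min\{n,L+\nu\}$ (Theorem \ref{thm:complexity}).
\end{itemize}

Several ingredients are known. Complex scaling of (\ref{equ:system}) is used in \cite{HSE}, and shifts are randomized in eigenvalue computations to keep them away from the spectrum \cite{BGS}. The convergence obtained here is superlinear, an effect analyzed for a given eigenvalue distribution in \cite{AL,BK}. Lower bounds for randomized linear solvers are proved in \cite{BHSW,DEM,CEMMU} when the basic operation is a matrix-vector product. We follow the hidden random matrix strategy of \cite{BHSW,DEM}. The additional difficulty is that a solve changes the distribution of the hidden matrix, and this change is what makes $\sqrt\nu$ possible.

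The rest of the paper is arranged as follows. Section \ref{sec:2} describes the method and proves its convergence. Section \ref{sec:3} treats optimal parameters, and Section \ref{sec:4} treats general real splitting methods. Section \ref{sec:5} gives two examples, and Section \ref{sec:6} concludes. Two lemmas are proved in the appendix.

\section{Randomized PLHSS preconditioner}\label{sec:2}

For $\theta\in\R$ write $e^{\iu\theta}A=Q_\theta+\iu P_\theta$, where
\[
P_\theta=\sin\theta\,W+\cos\theta\,T,\qquad Q_\theta=\cos\theta\,W-\sin\theta\,T .
\]
For $0<\theta<\pi/2$, the matrix $P_\theta$ is a scalar multiple of the PLHSS preconditioner with $\alpha=\cot\theta>0$. Call $\theta$ \emph{admissible} if $P_\theta$ is nonsingular. This excludes finitely many angles modulo $\pi$. For admissible $\theta$ put
\begin{equation}\label{equ:rho}
\rho_k(\theta)=\min\left\{\frac{\|b-Ax\|_{W^{-1}}}{\|b\|_{W^{-1}}}:\ x\in P_\theta^{-1}\mathcal K_k(AP_\theta^{-1},b)\right\},\qquad \rho_0=1,
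\end{equation}
where $\mathcal K_k(B,b)=\operatorname{span}\{b,Bb,\dots,B^{k-1}b\}$.

Since $\cos\theta\,AP_\theta^{-1}=\iu I+e^{-\iu\theta}WP_\theta^{-1}$, the minimizer is computed by Algorithm \ref{alg:1}. It combines the spectral transformation Lanczos process \cite{ER} with the minimal residual method for shifted Hermitian matrices, which has short recurrences \cite{Freund}. Apart from one initial solve with $W$, each step applies $P_\theta^{-1}$ to one complex vector.

\begin{algorithm}[htbp]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Minimal residual method with randomized PLHSS preconditioner}\label{alg:1}
\begin{algorithmic}[1]
\Require $W$, $T$, $b$, $\varepsilon$
\Ensure $x$ satisfying (\ref{equ:goal})
\State Draw $\theta$ uniformly from $(0,\pi/2)$ and factorize $P_\theta$
\State Set $\beta=\|b\|_{W^{-1}}$ and $u_1=W^{-1}b/\beta$
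\For{$k=1,2,\dots$}
\State Extend the $W$-orthonormal Lanczos relation $P_\theta^{-1}WU_k=U_{k+1}H_{k+1,k}$
\State Find $y$ minimizing $\|\beta e_1-(\iu I_{k+1,k}+e^{-\iu\theta}H_{k+1,k})y/\cos\theta\|_2$
\State If the minimum is at most $\varepsilon\beta$, \Return $x=U_{k+1}H_{k+1,k}y$
\EndFor
\end{algorithmic}
\end{algorithm}

The congruence with $W^{-1/2}$ preserves $\rho_k$ and the inertia of $T$. In the proofs of Sections \ref{sec:2} and \ref{sec:3} we therefore assume $W=I$ and $\|b\|_2=1$. Write $b=b_1+\dots+b_d$, where the $b_j\neq0$ are eigenvectors of $T$ with distinct eigenvalues $\tan\phi_j$, $|\phi_j|<\pi/2$. We work in the span of the $b_j$. Call $\theta$ \emph{regular} if $\sin(\theta+\phi_j)\ne0$ for all $j$, and \emph{singular} otherwise. For regular $\theta$ let $S=Q_\theta P_\theta^{-1}$ and $v=AP_\theta^{-1}b$, that is,
\[
Sb_j=\cot(\theta+\phi_j)\,b_j,\qquad v=\sum_{j=1}^d\frac{e^{\iu\phi_j}}{\sin(\theta+\phi_j)}\,b_j .
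\]
With a prime denoting $d/d\theta$, we have
\begin{equation}\label{equ:flow}
e^{\iu\theta}AP_\theta^{-1}=S+\iu I,\qquad S'=-I-S^2,\qquad v'=-Sv .
\end{equation}
In particular, $\rho_k$ is the distance from $b$ to $\mathcal K_k(S,v)$.

\begin{thm}\label{thm:sum}
Let $W$ be symmetric positive definite, let $T$ be symmetric with at most $\nu$ negative eigenvalues, and let $d=\dim\mathcal K_n(TW^{-1},b)$. For admissible $\theta$ we have $1=\rho_0>\rho_1>\dots>\rho_d=0$. For $0\le k<d$, the function
\[
\Xi_k(\theta)=\frac{\rho_k^2(\theta)+\rho_{k+1}^2(\theta)}{\rho_k^2(\theta)-\rho_{k+1}^2(\theta)}
\]
satisfies
\begin{equation}\label{equ:sum}
\frac1\pi\int_0^\pi\Xi_k\,d\theta=\frac{2d-1}{2k+1},
\qquad
\frac2\pi\int_0^{\pi/2}\Xi_k\,d\theta\le2+\frac{4\nu+1}{2k+1}.
\end{equation}
\end{thm}

\begin{proof}
We express $\Xi_k$ through the derivative of a phase and then count how often that phase winds.

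For regular $\theta$, the Hermitian operator $S$ has $d$ distinct eigenvalues, and $v$ has a nonzero component along each $b_j$. The Lanczos process started at $q_1=v/\|v\|_2$ thus gives an orthonormal basis $q_1,\dots,q_d$ with
\[
Sq_j=\beta_{j-1}q_{j-1}+\sigma_jq_j+\beta_jq_{j+1},
\]
where $\sigma_j\in\R$, $\beta_1,\dots,\beta_{d-1}>0$ and $\beta_0=\beta_d=0$. Put $a_j=q_j^*b$, so that $\rho_k^2=\sum_{j>k}|a_j|^2$.

\emph{Step 1: a formula for the residual.} Since $(S+\iu I)b=e^{\iu\theta}v$ is a multiple of $q_1$,
\begin{equation}\label{equ:rec}
\beta_{j-1}a_{j-1}+(\sigma_j+\iu)a_j+\beta_ja_{j+1}=0,\qquad 2\le j\le d .
\end{equation}
Multiply by $\bar a_j$, take imaginary parts, and sum over $j>k$. This gives
\begin{equation}\label{equ:flux}
\beta_k\im(\bar a_ka_{k+1})=\rho_k^2,\qquad 1\le k\le d,
\end{equation}
where both sides are zero for $k=d$. If $a_d=0$, then (\ref{equ:rec}) forces all $a_j$ to vanish, which is impossible. Hence $\rho_k>0$ for $k<d$. By (\ref{equ:flux}), all $a_j$ are nonzero, so the residuals decrease strictly, and
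\[
\chi_j:=\arg(a_{j+1}/a_j)\in(0,\pi),\qquad 1\le j<d .
\]

\emph{Step 2: the motion of the Lanczos basis.} The vector $q_j$ is a real combination of $v,\dots,S^{j-1}v$ with coefficients that are smooth in $\theta$. By (\ref{equ:flow}),
\begin{equation}\label{equ:der}
(S^{j-1}v)'=-jS^jv-(j-1)S^{j-2}v,
\end{equation}
the last term being absent for $j=1$. Therefore $q_j'+jSq_j$, and hence $q_j'+j\beta_jq_{j+1}$, is a real combination of $q_1,\dots,q_j$. The matrix $(q_h^*q_j')$ is thus real and upper Hessenberg. It is also skew-Hermitian, because the basis is orthonormal. As for the Toda flow \cite{DNT}, this determines it:
\[
q_j'=(j-1)\beta_{j-1}q_{j-1}-j\beta_jq_{j+1}.
\]
The $a_j$ satisfy the same equations. Using (\ref{equ:flux}), we obtain
\begin{equation}\label{equ:speed}
(\arg a_{k+1})'=\frac{\im(\bar a_{k+1}a_{k+1}')}{|a_{k+1}|^2}
=-\frac{k\rho_k^2+(k+1)\rho_{k+1}^2}{\rho_k^2-\rho_{k+1}^2}
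=\frac{1-(2k+1)\Xi_k}{2}.
\end{equation}
Define $\psi\in(0,\pi)$ by
\[
\cot\psi=b^*Sb=\sum_{j=1}^d\|b_j\|_2^2\cot(\theta+\phi_j).
\]
Then $\|v\|_2\,a_1=e^{\iu\theta}(\cot\psi-\iu)$ has argument $\theta-\psi$. So (\ref{equ:speed}) becomes
\begin{equation}\label{equ:key}
(2k+1)\Xi_k=2\psi'-1-2\sum_{j=1}^k\chi_j' .
\end{equation}

\emph{Step 3: the singular angles.} We show that each $\chi_j$ extends continuously across a singular angle $\theta_0$. Let $d\ge2$, and suppose that $s(\theta)=\sin(\theta+\phi_1)$ vanishes at $\theta_0$. Let $\hat v$ and $\hat q_j$ be the vectors belonging to the right-hand side $\hat b=b-b_1$, for which $\theta_0$ is regular. Then
\[
w:=sv=e^{\iu\phi_1}b_1+s\hat v
\]
is smooth near $\theta_0$. Apply the Gram--Schmidt process to the vectors $(-1)^jw^{(j)}$, $0\le j<d$.

By (\ref{equ:der}), $(-1)^jv^{(j)}\in j!\,S^jv+\mathcal K_j(S,v)$. Hence for regular $\theta$ the result is $\operatorname{sign}(s)\,q_1,\dots,\operatorname{sign}(s)\,q_d$. At $\theta_0$ we have $w=e^{\iu\phi_1}b_1$, and for $j\ge1$ the vector $w^{(j)}$ equals $js'\hat v^{(j-1)}$ plus a combination of lower derivatives of $\hat v$, with $s'=\pm1$. The $d$ vectors are therefore independent at $\theta_0$ as well. Their orthonormalization is continuous there, and up to unimodular factors it equals $b_1/\|b_1\|_2,\hat q_1,\dots,\hat q_{d-1}$.

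By Step 1 applied to $\hat b$, none of these vectors is orthogonal to $b$. Thus each $\operatorname{sign}(s)\,a_j$ has a nonzero two-sided limit at $\theta_0$. Consequently $a_{j+1}/a_j$ has a nonzero limit in the closed upper half-plane. So $\chi_j$ extends to a continuous function from $\R$ to $[0,\pi]$. It has period $\pi$, because $\theta\mapsto\theta+\pi$ fixes $S$ and changes the sign of $v$.

\emph{Step 4: integration.} Between consecutive singular angles, $\cot\psi$ decreases from $+\infty$ to $-\infty$, so $\psi$ increases from $0$ to $\pi$. A period consists of $d$ such intervals. Integrate (\ref{equ:key}) over each of them and add. The contributions of the $\chi_j$ cancel by Step 3, and we get $(2k+1)\int_0^\pi\Xi_k\,d\theta=(2d-1)\pi$.

The singular angles in $(0,\pi/2)$ are the numbers $-\phi_j$ with $\phi_j<0$. They divide $(0,\pi/2)$ into at most $\nu+1$ intervals. Also $|\chi_j(\pi/2)-\chi_j(0)|\le\pi$. Hence
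\[
(2k+1)\int_0^{\pi/2}\Xi_k\,d\theta\le2(\nu+1)\pi-\frac\pi2+2k\pi,
\]
which is the second assertion of (\ref{equ:sum}).
\end{proof}

Theorem \ref{thm:sum} leads to a convergence estimate in which only the inertia of $T$ appears.

\begin{thm}\label{thm:random}
Under the assumptions of Theorem \ref{thm:sum}, let $\theta$ be uniform on $(0,\pi/2)$. Then, for $k\ge1$,
\[
\Prob\{\rho_k(\theta)>\varepsilon\}\le\frac{(4\nu+1)L}{k^2}+\frac{8L}{3k}.
\]
In particular, for $0<\eta<1$, with probability at least $1-\eta$ Algorithm \ref{alg:1} stops within
$\big\lceil\sqrt{(4\nu+1)L/\eta}+8L/(3\eta)\big\rceil$ steps.
\end{thm}

\begin{proof}
We may assume $k<d$. Since $\rho_{j+1}^2/\rho_j^2=(\Xi_j-1)/(\Xi_j+1)$,
\begin{equation}\label{equ:log}
\ln\frac1{\rho_k}=\sum_{j<k}\artanh\frac1{\Xi_j}.
\end{equation}
Using $\artanh t\ge t$, $\sum_{j<k}(2j+1)=k^2$ and the Cauchy--Schwarz inequality, we get
\[
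\frac1{\ln(1/\rho_k)}\le\Big(\sum_{j<k}\frac1{\Xi_j}\Big)^{-1}\le\frac1{k^4}\sum_{j<k}(2j+1)^2\,\Xi_j .
\]
By (\ref{equ:sum}) and $\sum_{j<k}(2j+1)^2\le4k^3/3$, the right-hand side has mean at most $(4\nu+1)/k^2+8/(3k)$. Markov's inequality gives the first claim. The second follows because $c_1/k^2+c_2/k\le1$ whenever $k\ge\sqrt{c_1}+c_2$.
\end{proof}

\begin{remark}
Taking $\eta=1/2$ and restarting with independent angles, the failure probability after $t$ runs is at most $2^{-t}$. Ordinary right-preconditioned GMRES uses the same space as (\ref{equ:rho}), so its Euclidean relative residual is at most $\sqrt{\kappa_2(W)}\,\rho_k$. Theorem \ref{thm:random} therefore holds for it with $L+\frac12\ln\kappa_2(W)$ in place of $L$.
\end{remark}

For a fixed angle, the classical treatment of outliers \cite{AL} gives a bound that is linear in $\nu$.

\begin{thm}\label{thm:fixed}
Under the assumptions of Theorem \ref{thm:sum}, let $\theta\in[\pi/6,\pi/3]$ be admissible. Then $\rho_k(\theta)\le\varepsilon$ for $k\ge6\nu+7L$.
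\end{thm}

\begin{proof}
By (\ref{equ:flow}), $\rho_k\le\|p(S)\|_2$ for every polynomial $p$ of degree at most $k$ with $p(-\iu)=1$. Let $s_j=\cot(\theta+\phi_j)$ and take
\[
p(s)=\Big(\frac{3+\iu s}{4}\Big)^{k-\nu}\prod_{\phi_j<0}\frac{s_j-s}{s_j+\iu}.
\]
It vanishes at the $s_j$ with $\phi_j<0$. Every other eigenvalue $s$ of $S$ has $|s|\le\sqrt3$, so that $|3+\iu s|/4\le\sqrt3/2$ and $|s_j-s|/|s_j+\iu|\le\sqrt{1+s^2}\le2$. Hence $\rho_k\le2^\nu(\sqrt3/2)^{5\nu+7L}\le e^{-L}$.
\end{proof}

\section{Optimal real parameters}\label{sec:3}

One might hope to improve the worst case by computing optimal parameters from the spectrum and changing them at every step. For admissible angles $\Theta=(\theta_1,\dots,\theta_k)$ define the rational Krylov space
\[
\mathcal X(\Theta)=\big\{p(W^{-1}T)\,P_{\theta_k}^{-1}W\cdots P_{\theta_2}^{-1}WP_{\theta_1}^{-1}b:\ p\in\C[t],\ \deg p<k\big\},
\]
and let $\rho(\Theta)$ be the smallest relative residual over this space in the $W^{-1}$-norm. By induction, $\mathcal X(\Theta)$ contains the first $k$ iterates of every scheme
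\[
x^{(j)}=x^{(j-1)}+c_jP_{\theta_j}^{-1}(b-Ax^{(j-1)}),\qquad x^{(0)}=0,\quad c_j\in\C .
\]
The half-steps of PMHSS and PLHSS with $V=W$ or $V=T$ have this form. For equal angles, $\mathcal X(\Theta)$ is the space in (\ref{equ:rho}). Put
\[
\Gamma_{n,k}=\prod_{j=0}^{k-1}\frac{n-1-j}{n+j}=\binom{n-1}{k}\Big/\binom{n+k-1}{k}.
\]

We need an extremal property of polynomials, which is proved in Appendix \ref{app:A}. Here $\|F\|$ is the $L^2$-norm for normalized arc length on the unit circle.

\begin{lem}\label{lem:poly}
Let $1\le k<n$ and $g(z)=\prod_{j=1}^k(1-\bar\zeta_jz)$ with all $|\zeta_j|=1$. There is a polynomial multiple $F$ of $g$ with $\deg F<n$, $F(0)=1$ and $\|F\|^2\le1/\Gamma_{n,k}$.
\end{lem}

Bounds of the form $\exp(O(k^2/n))$ go back to a construction of Hal\'asz; see \cite{TV}, and see \cite{BEK} for a single multiple zero. What we need is the exact constant for arbitrary zeros.

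\begin{thm}\label{thm:minimax}
Let $1\le k<n$.\\
(i) For every system (\ref{equ:system}) of order $n$,
\[
\exp\Big(\frac1\pi\int_0^\pi\ln\rho_k^2(\theta)\,d\theta\Big)\le\Gamma_{n,k}.
\]
(ii) For the system
\begin{equation}\label{equ:hard}
W=I,\qquad T=\diag\Big(\tan\frac{(2j-n-1)\pi}{2n}\Big)_{j=1}^n,\qquad b=\frac{(1,\dots,1)^T}{\sqrt n},
\end{equation}
we have $\rho^2(\Theta)\ge\Gamma_{n,k}$ for all admissible $\Theta$, with equality when the $k$ angles coincide.\\
Consequently, over all systems (\ref{equ:system}) of order $n$, with any inertia of $T$,
\[
\max_{W,T,b}\ \inf_{\Theta}\ \rho^2(\Theta)=\Gamma_{n,k}.
\]
\end{thm}

\begin{proof}
(i) If $k\ge d$, the left-hand side is zero. Let $k<d$. The function $t\mapsto\artanh(1/t)$ is convex and decreasing on $(1,\infty)$. By (\ref{equ:log}), Jensen's inequality, (\ref{equ:sum}) and $d\le n$,
\[
\frac1\pi\int_0^\pi\ln\frac1{\rho_k}\,d\theta\ge\sum_{j<k}\artanh\frac{2j+1}{2n-1}=-\frac12\ln\Gamma_{n,k}.
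\]

(ii) Let $Z=(I+\iu T)(I-\iu T)^{-1}=\diag(z_j)$. The $z_j$ are equally spaced on the unit circle, so $\sum_jz_j^h=0$ for $0<|h|<n$. We have
\[
T=\iu(I-Z)(I+Z)^{-1},\quad A=2Z(I+Z)^{-1},\quad P_\theta=\iu e^{-\iu\theta}(I-e^{2\iu\theta}Z)(I+Z)^{-1}.
\]
Hence the residual of any $x\in\mathcal X(\Theta)$ is $r(Z)b$, where
\[
r(z)=1-\frac{z\tilde p(z)}{g(z)},\qquad \deg\tilde p<k,\qquad g(z)=\prod_{j=1}^k(1-e^{2\iu\theta_j}z).
\]
Take $F$ from Lemma \ref{lem:poly}. Then $rF$ is a polynomial of degree less than $n$ with value $1$ at the origin. Therefore
\[
1=\frac1n\sum_{j=1}^nr(z_j)F(z_j)\le\|r(Z)b\|_2\Big(\frac1n\sum_{j=1}^n|F(z_j)|^2\Big)^{1/2}=\|r(Z)b\|_2\,\|F\|,
\]
and $\rho^2(\Theta)\ge\Gamma_{n,k}$. Together with (i), this gives $\rho_k^2(\theta)=\Gamma_{n,k}$ almost everywhere, and by continuity for every admissible $\theta$.
\end{proof}

\begin{remark}
For $k=o(n)$ we have $\sqrt{\Gamma_{n,k}}=\exp\big(-(1+o(1))k^2/(2n)\big)$. Thus, as $n\to\infty$ with $L=o(n)$, the worst-case number of steps with optimal parameters is asymptotic to $\sqrt{2nL}$. In the worst case, $k$ different factorizations give exactly the same residual as one.
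\end{remark}

\section{Lower bounds for general real splitting methods}\label{sec:4}

Splitting methods may also use auxiliary matrices that are not combinations of $W$ and $T$. We now allow all of these. A \emph{real-solve algorithm} knows $W$, $b$, $\nu$ and $\varepsilon$, and learns about $T$ only through \emph{solves}. In one solve it chooses $X,Y\in\R^{n\times n}$ and $f\in\R^n$. If $X+YT$ is singular, it is told so. Otherwise it receives
\[
y=(X+YT)^{-1}f\qquad\text{and}\qquad Ty .
\]
Its choices and its output $x\in\C^n$ are arbitrary Borel functions of the earlier answers and, if it is randomized, of an independent seed. All other work is free.

Products with $T$, solves with $P_\theta$, and solves with $\alpha V+T$ for any real matrix $V$ known to the algorithm are special cases. The model therefore contains the C-to-R method, and the MHSS, PMHSS, LHSS and PLHSS methods with $V\in\{I,W,T\}$, together with any Krylov acceleration and any rule that selects parameters from earlier answers. It does not contain methods that read the entries of $T$ for free, or that solve directly with $A$ or $W+TW^{-1}T$.

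Let $\mathcal N_{\rm ran}(n,\nu,\varepsilon)$ be the least $k$ such that some randomized algorithm with at most $k$ solves achieves (\ref{equ:goal}) with probability at least $1/2$ on every system (\ref{equ:system}). Define $\mathcal N_{\rm det}(n,\nu,\varepsilon)$ in the same way for deterministic algorithms.

\begin{thm}\label{thm:complexity}
For $n\ge1$, $0\le\nu\le n$ and $0<\varepsilon\le1/2$,
\[
\mathcal N_{\rm ran}(n,\nu,\varepsilon)\asymp\min\{n,\,L+\sqrt{\nu L}\},\qquad
\mathcal N_{\rm det}(n,\nu,\varepsilon)\asymp\min\{n,\,L+\nu\},
\]
where $\asymp$ means equality up to absolute constant factors.
\end{thm}

The proof follows the real subspace $A\R^n\subset\C^n$, of which each solve reveals at most one new direction. Let $\mathcal H$ be a complex inner product space of dimension $m$. The real span $\Lambda$ of an orthonormal basis of $\mathcal H$ is called \emph{Lagrangian}. The \emph{uniform law} on these subspaces is the unitarily invariant probability measure. If $\Phi:\mathcal H\to\R^m$ is real-linear, let $J(\Phi|\Lambda)$ be the absolute determinant of its restriction to $\Lambda$, in orthonormal bases. We say that a law has \emph{type $s$} if its density with respect to the uniform law is proportional to
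\[
\prod_{j=1}^sJ(\Phi_j|\Lambda)
\]
for some such maps $\Phi_1,\dots,\Phi_s$. Type $0$ is the uniform law. The symbol $\perp$ refers to the complex inner product. The next lemma, proved in Appendix \ref{app:B}, describes the effect of one solve.

\begin{lem}\label{lem:step}
Let $m\ge2$, and let $\Lambda\subset\mathcal H$ have a law of type $s$. Let $\Psi:\mathcal H\to\R^{m-1}$ be real-linear, and suppose that $\Lambda\cap\ker\Psi$ is almost surely a line $\R z$, $\|z\|_2=1$. Fix a unit vector $r\in\mathcal H$ and put $\gamma=(1-|z^*r|^2)^{1/2}$. Then:\\
(i) given the line $\R z$, the Lagrangian subspace $\Lambda\cap z^\perp$ of $z^\perp$ has a law of type $s+1$;\\
(ii) $\gamma>0$ almost surely, and $\Prob\{\gamma>c\}>0$ for every $c<1$;\\
(iii) if $(m-2)/2\ge2s+3$, then $\E\,\gamma^{-(m-2)/2}\le e^{10(2s+3)}$.
\end{lem}

The hard systems are defined as follows. Let $1\le N\le n$, let $U$ be a Haar-distributed unitary matrix of order $N$, and put
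\begin{equation}\label{equ:coe}
W=I,\qquad T=T_0\oplus I_{n-N},\qquad T_0=(\im U)(\re U)^{-1},\qquad b=e_1 .
\end{equation}
The matrix $\re U$ is almost surely nonsingular, and $T_0$ is symmetric because $\im(U^*U)=0$. Moreover $(I+\iu T_0)\R^N=U\R^N$ has the uniform law.

\begin{lem}\label{lem:tail}
Let a deterministic algorithm make $K\ge1$ solves on (\ref{equ:coe}). Let $\Delta$ be the distance from $b$ to the complex span of the vectors $Ay$, where $y$ runs over the solutions received.\\
(i) If $K\le N/10$, then $\Prob\{\Delta\le\varepsilon\}\le\exp(30K^2-NL/3)$.\\
(ii) If $K<N$, then $\Prob\{\Delta>\varepsilon\}>0$.
\end{lem}

\begin{proof}
We maintain a decomposition $A\R^n=\mathcal Z\oplus\Lambda$ with the following properties. The real subspace $\mathcal Z$ is determined by the answers so far and contains all received vectors $Ay$. The subspace $\Lambda$ is Lagrangian in $\mathcal H=\mathcal Z^\perp$, and $m=\dim\mathcal H=N-s$, where $s$ is at most the number of solves made. Given the answers, $\Lambda$ has a law of type $s$. At the start, $\mathcal Z=A(0\oplus\R^{n-N})$ and $s=0$. Since $K<N$ in both parts, $m\ge2$ before each solve.

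Consider a solve $(X,Y,f)$, and put $\Phi w=X\re w+Y\im w$. Then $X+YT$ is nonsingular exactly when $\Phi$ is injective on $\mathcal Z\oplus\Lambda$. In that case the answer amounts to the unique $w=Ay\in\mathcal Z\oplus\Lambda$ with $\Phi w=f$. The determinant of $\Phi$ on $\mathcal Z\oplus\Lambda$ is a real-analytic function of an orthonormal basis of $\Lambda$, which ranges over a connected unitary group. So it vanishes either identically or only on a null set. If it vanishes identically, or if $f\in\Phi\mathcal Z$, the answer is almost surely known in advance and the decomposition is unchanged.

Otherwise $\Phi\mathcal Z+\R f$ has dimension $n-m+1$. Let $\Psi$ be the restriction of $\Phi$ to $\mathcal H$, followed by the projection onto the orthogonal complement of this space in $\R^n$. Almost surely $\Psi$ maps $\Lambda$ onto that $(m-1)$-dimensional complement, so $\Lambda\cap\ker\Psi$ is a line $\R z$. The component of $w$ in $\mathcal H$ is nonzero and spans this line. Conversely, $w$ is the unique solution of $\Phi w=f$ in $\mathcal Z\oplus\R z$. The answer thus carries the same information as the line. By Lemma \ref{lem:step}(i), we may replace $(\mathcal Z,\Lambda,s)$ by $(\mathcal Z\oplus\R z,\Lambda\cap z^\perp,s+1)$.

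Let $\delta$ be the norm of the component of $b$ in $\mathcal H$. Initially $\delta=1$, and at the end $\delta\le\Delta$. A solve either leaves $\delta$ unchanged or multiplies it by the factor $\gamma$ of Lemma \ref{lem:step}, with $r$ the direction of that component. Applying Lemma \ref{lem:step}(ii) with $c=\varepsilon^{1/K}$ at each solve proves (ii).

If $K\le N/10$, then before every solve $(m-2)/2\ge2N/5$ and $2s+3\le3N/10$. Since $\gamma\le1$, Lemma \ref{lem:step}(iii) and successive conditioning give
\[
\E\,\Delta^{-N/3}\le\exp\Big(10\sum_{j=0}^{K-1}(2j+3)\Big)\le e^{30K^2}.
\]
Markov's inequality proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
\emph{Upper bounds.} The matrix $T$ is determined by $n$ solves with $X=I$ and $Y=0$. A minimal residual step takes two solves, so Theorem \ref{thm:random} with $\eta=1/2$ gives the randomized bound. At most $\nu$ angles in $[\pi/6,\pi/3]$ are inadmissible. An admissible one is therefore found with at most $\nu+1$ solves, and Theorem \ref{thm:fixed} gives the deterministic bound.

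\emph{Lower bounds.} Consider a successful algorithm with $k$ solves. First, $k\ge1$. Indeed, for $W=I$, $b=e_1$ and $T=tI$, success requires $|1+\iu t|\,\|x\|_2\in[\frac12,\frac32]$. These conditions for $t=0,10,100$ are mutually exclusive, so an output independent of $T$ cannot meet each with probability $1/2$.

Append two solves with $X=I$, $Y=0$ and $f=\re x$, $\im x$. There are now $K=k+2\le3k$ solves, and $\Delta\le\|b-Ax\|_2$ on (\ref{equ:coe}). By conditioning on the seed, Lemma \ref{lem:tail}(i) also holds for randomized algorithms. We distinguish two cases.

(a) Let $L\le\nu$, and take $N=\nu$. Then $T$ has at most $\nu$ negative eigenvalues. If $K\le\sqrt{\nu L}/14$, then $K\le N/10$, and the success probability is at most $\exp(30K^2-196K^2/3)<1/2$. Hence $K>\sqrt{\nu L}/14\ge(L+\sqrt{\nu L})/28$.

(b) Let $L>\nu$, put $N=\min\{n,\lfloor L/6\rfloor\}$, and suppose that $K\le N/10$. The matrix $(I+\iu T_0)(I-\iu T_0)^{-1}=UU^T$ belongs to the circular orthogonal ensemble. By Dyson's formula \cite{Dyson}, its eigenvalues $e^{2\iu\phi_j}$, $|\phi_j|<\pi/2$, have joint density proportional to $\prod_{j<h}|\sin(\phi_j-\phi_h)|$. The matrix $T_0$ is positive definite when all $\phi_j$ lie in $(0,\pi/2)$. Substituting $\phi_j=\pi/4+\tilde\phi_j/2$ and using $|\sin(t/2)|\ge|\sin t|/2$, we see that this event has probability at least $2^{-N}2^{-N(N-1)/2}\ge2^{-N^2}$. For each such $T_0$ the algorithm succeeds with probability at least $1/2$. Lemma \ref{lem:tail}(i) now gives
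\[
2^{-N^2-1}\le\exp(0.3N^2-2N^2),
\]
which is false. Hence $10K\ge N+1\ge\min\{n,L/6\}$, and $K\ge\min\{n,L+\sqrt{\nu L}\}/120$.

This proves the randomized lower bound. For a deterministic algorithm, Lemma \ref{lem:tail}(ii) with $N=\nu$ shows in addition that $K\ge\nu$. The two bounds together give $K\ge\min\{n,L+\nu\}/121$.
\end{proof}

\section{Examples}\label{sec:5}

We illustrate the results with two examples. The numbers below are evaluated from closed formulas and are not floating-point experiments.

\begin{example}
Consider (\ref{equ:hard}) with $n$ even and $\varepsilon=10^{-8}$. By Theorem \ref{thm:minimax}, the minimal residual method needs the same number of steps for every admissible angle, and no sequence of real parameters needs fewer. Here $\xi=\cot(\pi/(2n))$, so the optimal spectral radius in \cite{ZW} for the stationary PLHSS iteration with $V=W$ is $\cos(\pi/(2n))$. Table \ref{tab:1} compares the count predicted by this spectral radius with the exact minimal residual count.
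\end{example}

\begin{table}[htbp]
\centering
\caption{Numbers of steps for (\ref{equ:hard}) with $\varepsilon=10^{-8}$.}\label{tab:1}
\begin{tabular}{lccc}
\toprule
$n$&$10^2$&$10^4$&$10^6$\\
\midrule
$L/|\ln\cos(\pi/(2n))|$&$1.5\times10^5$&$1.5\times10^9$&$1.5\times10^{13}$\\
least $k$ with $\Gamma_{n,k}\le\varepsilon^2$&$59$&$607$&$6070$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Let $K_h$ and $M_h$ be the stiffness and mass matrices of a conforming finite element method for the Dirichlet Laplacian on $(0,1)^D$. Let $C_h$ be any symmetric positive definite damping matrix, and let $\omega>0$. After conjugation and multiplication by $\iu$, the system
\[
(K_h-\omega^2M_h+\iu\omega C_h)u=f
\]
has the form (\ref{equ:system}) with $W=\omega C_h$ and $T=K_h-\omega^2M_h$. By the min-max principle, the discrete eigenvalues are no smaller than the continuous ones, $\pi^2(j_1^2+\dots+j_D^2)$ with $j_1,\dots,j_D\ge1$. So $T$ has at most $(\omega/\pi)^D$ negative eigenvalues. With probability at least $1/2$, Algorithm \ref{alg:1} stops after $O(L+\omega^{D/2}\sqrt L)$ steps. The constant is independent of the mesh, of $C_h$, and of the distance from $\omega$ to a discrete resonance. By contrast, $\xi\to\infty$ as $\omega$ approaches such a resonance.
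\end{example}

\section{Conclusion}\label{sec:6}

For complex symmetric systems with positive definite real part, the PLHSS preconditioner with a random parameter reaches the accuracy (\ref{equ:goal}) in $O(L+\sqrt{\nu L})$ steps with probability at least $1/2$, wherever the eigenvalues lie. In the real-solve model this order is optimal until it reaches $n$, while deterministic algorithms need a number of solves at least proportional to $\nu$. For rational Krylov methods with real parameters, the worst-case residual is known exactly. These are worst-case results, and estimates based on a spectral gap can be better for particular systems. The effects of rounding errors and inexact inner solves are not treated here.

\appendix

\section{Proof of Lemma \ref{lem:poly}}\label{app:A}

\begin{proof}
Let $\langle f_1,f_2\rangle$ be the mean of $f_1\bar f_2$ over the unit circle. Let $E_n(\zeta)$ be the minimum of $\|F\|^2$ over the multiples $F$ of $g$ with $\deg F<n$ and $F(0)=1$. The minimizer solves a positive definite Gram system, so both it and $E_n$ depend smoothly on $\zeta=(\zeta_1,\dots,\zeta_k)$. Put $E_n^{\max}=\max_\zeta E_n(\zeta)$. We first prove
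\begin{equation}\label{equ:mono}
E^{\max}_{n+1}\ge\Big(1-\frac{k^2}{n^2}\Big)E_n^{\max}.
\end{equation}

Fix $\zeta$ maximizing $E_n$. Let $F=gp$ be the minimizer for this $\zeta$, and write $E=\|F\|^2$. Let $\mathcal U_n$ be the space of multiples of $g$ that have degree less than $n$ and vanish at $0$. Then $F\perp\mathcal U_n$, and hence
\begin{equation}\label{equ:repr}
\langle F,G\rangle=\overline{G(0)}\,E\qquad\text{for every multiple $G$ of $g$ with }\deg G<n .
\end{equation}
The antiunitary map $f^\#(z)=z^n\overline{f(1/\bar z)}$ preserves $\mathcal U_n$. So $F^\#$ is orthogonal to $\mathcal U_n$. It has degree $n$ and belongs to $\mathcal U_{n+1}$. Thus $\mathcal U_{n+1}=\mathcal U_n\oplus\C F^\#$, and
\begin{equation}\label{equ:szego}
E_{n+1}(\zeta)=E-|\langle F,F^\#\rangle|^2/E .
\end{equation}

Put $u_j=z/(z-\zeta_j)$. Then $z\,dF/dz=\sum_ju_jF+gz\,dp/dz$, and the last term lies in $\mathcal U_n$. Since $\langle f,F^\#\rangle$ is the coefficient of $z^n$ in $fF$, differentiating $F^2$ gives
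\begin{equation}\label{equ:parts}
n\langle F,F^\#\rangle=2\Big\langle z\frac{dF}{dz},F^\#\Big\rangle=2\sum_{j=1}^k\langle u_jF,F^\#\rangle .
\end{equation}
Write $\zeta_j=e^{\iu t_j}$, so that $\partial g/\partial t_j=-\iu u_jg$. The polynomial $g\,\partial p/\partial t_j$ lies in $\mathcal U_n$. Therefore, at the maximum,
\[
0=\partial E_n/\partial t_j=2\im\langle u_jF,F\rangle .
\]
Also $\re u_j=1/2$ on the circle. Hence $\langle u_jF,F\rangle=E/2$.

The polynomials $F^\#/g$ and $F/g$ have equal modulus on the circle. So there is $\tau$ with $|\tau|=1$ such that $(F^\#-\tau F)/g$ vanishes at $\zeta_j$. On the circle $\bar u_j=1/(1-\bar\zeta_jz)$. Thus $G=\bar u_j(F^\#-\tau F)$ is a multiple of $g$ of degree less than $n$, with $G(0)=-\tau$. By (\ref{equ:repr}),
\[
\langle u_jF,F^\#\rangle=\langle F,G\rangle+\bar\tau\langle u_jF,F\rangle=-\bar\tau E/2 .
\]
Now (\ref{equ:parts}) gives $|\langle F,F^\#\rangle|\le kE/n$, and (\ref{equ:szego}) gives (\ref{equ:mono}).

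Since $\Gamma_{n,k}=(1-k^2/n^2)\Gamma_{n+1,k}$, the sequence $\Gamma_{n,k}E_n^{\max}$ is nondecreasing in $n$. As $\Gamma_{n,k}\le1$, it remains to show that $E_n^{\max}\to1$. The polynomial $h_m(z)=1-(z+\dots+z^m)/m$ vanishes at $1$, satisfies $|h_m|\le2$ on the circle, and has $\|h_m-1\|=m^{-1/2}$. The product $\prod_jh_m(\bar\zeta_jz)$ is thus a multiple of $g$ of degree $km$, has value $1$ at $0$, and is within $2^km^{-1/2}$ of the constant $1$ in norm, for every $\zeta$. Letting $m\to\infty$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:step}}\label{app:B}

We begin with an elementary inequality of Remez type.

\begin{lem}\label{lem:trig}
Let $p$ be a trigonometric polynomial of degree at most $D$, and let $a\ge D\ge1$. Then
\[
\int_{-\pi/2}^{\pi/2}|p(t)|\cos^at\,dt\le e^{10D}\int_{-\pi/2}^{\pi/2}|p(t)|\cos^{2a}t\,dt .
\]
\end{lem}

\begin{proof}
Put $\tau=\sqrt{D/a}\le1$ and $M=\int_{-\tau}^\tau|p|\,dt$. We claim that for every $w\in\C$ the geometric mean of $|e^{\iu t}-w|$ over $[-\tau,\tau]$ is at least $(|1-w|+\tau)/26$. If $|1-w|\ge2\tau$, this follows from $|e^{\iu t}-w|\ge|1-w|-\tau$. Otherwise let $t_0$ minimize $|e^{\iu t}-w|$ on the interval. Then $|e^{\iu t}-w|\ge\frac12|e^{\iu t}-e^{\iu t_0}|\ge|t-t_0|/\pi$. The geometric mean is thus at least $\tau/(\pi e)$, and the claim follows from $3\pi e<26$.

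The function $|p(t)|$ is a constant times a product of at most $2D$ factors $|e^{\iu t}-w|$, and each factor is at most $(|1-w|+\tau)\max\{1,|t|/\tau\}$. By the claim and the arithmetic-geometric mean inequality,
\[
|p(t)|\le\big(26\max\{1,|t|/\tau\}\big)^{2D}\frac{M}{2\tau},\qquad t\in\R .
\]
Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$, the left integral in the lemma is at most
\[
26^{2D}M\Big(1+\int_1^\infty\big(x^2e^{-x^2/2}\big)^Ddx\Big)\le3\cdot26^{2D}M,
\]
where we used $x^2e^{-x^2/2}<1$. Since $\cos t\ge e^{-t^2}$ for $|t|\le1$, the right integral is at least $e^{-2D}M$. Finally $3(26e)^{2D}\le e^{10D}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
The hypothesis implies that $\Psi$ is onto. So $\ker\Psi$ has real dimension $m+1$. Let $\Sigma$ be its unit sphere. Choose the sign of $z$ at random, and write $\Lambda_z=\Lambda\cap z^\perp$.

\emph{Step 1: the joint density.} We use a Kac--Rice argument (compare \cite{AW}). Let $\Lambda_0$ be uniform, and let $z_0$ be a uniform unit vector of $\Lambda_0$. By unitary invariance, $z_0$ is uniform on the unit sphere of $\mathcal H$, and given $z_0$ the subspace $\Lambda_0\cap z_0^\perp$ is uniform in $z_0^\perp$. Let $\varphi$ be a continuous function of such pairs, with compact support in the set where $\Psi$ maps $\Lambda_0$ onto $\R^{m-1}$. We compute
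\[
\lim_{h\to0}h^{1-m}\,\E\big[\varphi(z_0,\Lambda_0)\mathbf 1\{\|\Psi z_0\|_2\le h\}\big]
\]
in two ways.

First condition on $\Lambda_0$. On the unit sphere of $\Lambda_0$, the map $\Psi$ has two zeros $x$, each with Jacobian $J(\Psi|\Lambda_0\cap x^\perp)$. Next condition on $z_0$. The unit vectors with $\|\Psi z_0\|_2\le h$ form a tube around $\Sigma$. It is invariant under the orthogonal group of $\ker\Psi$, and its volume is asymptotic to a constant times $h^{m-1}$. Equating the two limits gives
\[
\E\sum_{x\in\Lambda_0\cap\Sigma}\frac{\varphi(x,\Lambda_0)}{J(\Psi|\Lambda_0\cap x^\perp)}
=C\int_\Sigma\E\,\varphi(x,\R x\oplus\Lambda')\,dx,
\]
where $\Lambda'$ is uniform in $x^\perp$ and $C>0$ does not depend on $\varphi$.

Multiply this identity of measures by the Jacobian and by the density of $\Lambda$. The Jacobian vanishes on the pairs where $\Psi$ is not onto, so excluding them loses no mass. It follows that $(z,\Lambda_z)$ has density proportional to
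\begin{equation}\label{equ:density}
\varpi(z,\Lambda_z)=J(\Psi|\Lambda_z)\prod_{j=1}^sJ(\Phi_j|\R z\oplus\Lambda_z)
\end{equation}
with respect to surface measure for $z\in\Sigma$ and the uniform law for $\Lambda_z\subset z^\perp$.

Almost surely $\Phi_jz\ne0$ for all $j$. Then $J(\Phi_j|\R z\oplus\Lambda_z)=\|\Phi_jz\|_2\,J(\tilde\Phi_j|\Lambda_z)$, where $\tilde\Phi_j$ is $\Phi_j$ followed by the projection onto the orthogonal complement of $\Phi_jz$ in $\R^m$. For fixed $z$, (\ref{equ:density}) is therefore a density of type $s+1$, and it is the same for $z$ and $-z$. This proves (i).

\emph{Step 2: the density along a great circle.} Equip $\ker\Psi$ with the real inner product $\re(x^*y)$. Choose a real plane $\Pi\subset\ker\Psi$ containing the orthogonal projections of $r$ and $\iu r$ onto $\ker\Psi$. Write
\[
z=\cos t\;u+\sin t\;w,\qquad |t|<\pi/2,
\]
where $w$ is a unit vector of $\Pi$ and $u$ is a unit vector of its orthogonal complement in $\ker\Psi$. These coordinates cover almost every point of $\Sigma$ twice, with surface element $|\sin t|\cos^{m-2}t\,dt\,du\,dw$. Since $u^*r=0$,
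\begin{equation}\label{equ:gamma}
\gamma\ge\cos t .
\end{equation}

Fix $u$ and $w$. As $\re(u^*w)=0$, we can write $w=\iu c_1u+c_2\tilde u$, where $\tilde u\perp u$ is a unit vector, $c_1,c_2\in\R$ and $c_1^2+c_2^2=1$. Let $B$ have the matrix
\[
\begin{pmatrix}\iu c_1&-c_2\\ c_2&-\iu c_1\end{pmatrix}
\]
in the basis $u,\tilde u$, and let it vanish on $\{u,\tilde u\}^\perp$. This matrix is skew-Hermitian with square $-I$. Hence $G_t=e^{tB}$ is unitary and $G_tu=\cos t\;u+\sin t\;w$. In particular, $G_t$ carries the uniform law in $u^\perp$ to the uniform law in $z^\perp$, and we may use $\Lambda'=G_t^{-1}\Lambda_z\subset u^\perp$ as a coordinate in place of $\Lambda_z$.

As a real matrix of order $2m$, $G_t$ is similar to
\[
\diag(e^{\iu t},e^{\iu t},e^{-\iu t},e^{-\iu t},1,\dots,1)
\]
by a similarity independent of $t$. By the Cauchy--Binet formula, each of the $s+1$ factors of $\varpi(G_tu,G_t\Lambda')$ is the absolute value of a trigonometric polynomial in $t$ of degree at most $2$. Thus, given $(u,w,\Lambda')$, the density of $t$ is proportional to
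\[
|\sin t|\,\varpi(G_tu,G_t\Lambda')\cos^{m-2}t=|p(t)|\cos^{m-2}t,
\]
where $p$ is a nonzero trigonometric polynomial of degree at most $2s+3$.

This density is positive almost everywhere on $(-\pi/2,\pi/2)$, so (\ref{equ:gamma}) gives (ii). Under the hypothesis of (iii), Lemma \ref{lem:trig} with $a=(m-2)/2$ and $D=2s+3$ bounds the conditional mean of $\cos^{-a}t$ by $e^{10D}$. Together with (\ref{equ:gamma}), this gives (iii).
\end{proof}

\end{document}
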